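\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\uopt}{u^{\mathrm{opt}}}
\newcommand{\umin}{u^{\mathrm{min}}}
\newcommand{\ymin}{y^{\mathrm{min}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

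\title{Initial control of self-adjoint parabolic equations --\\ a finite resolvent formula and its cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a parabolic equation with a self-adjoint generator, controlled through its initial state. A quadratic cost is minimised under the condition that the final state lies within $\eps$ of a target. Grubi\v{s}i\'c, Lazar, Naki\'c and Tautenhahn expressed the solution through a transcendental function of the generator and an implicitly defined multiplier. We replace both by a finite construction. Starting from the unconstrained minimiser and its final state, it yields the multiplier and an exactly admissible control, to relative accuracy $\delta$, with at most $C\log\frac{2+m}{\gamma\delta}$ evaluations of the resolvent. Here $m$ is the normalised multiplier, which need not be known, $\gamma$ is the fraction of the distance to the target that has to be removed, and $C$ is an absolute constant. The heat equation on the line shows that this order is optimal for $\gamma\geq1/2$. We also determine the best rate attainable for all data when the $n$ shifts of the resolvent are fixed in advance. It is $\exp(-(\pi^2/2+o(1))\,n/\log n)$, and explicit real shifts achieve it. All results assume exact arithmetic.
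\end{abstract}

\tableofcontents

\section{Introduction}

This paper deals with the choice of an initial state for a linear parabolic equation whose generator is self-adjoint. The trajectory must end in a prescribed ball around a target. Among the initial states that achieve this, one looks for the one with the smallest quadratic cost, which measures the size of the control and the deviation from a desired trajectory.

From the viewpoint of inverse problems, this is Tikhonov regularisation of a backward parabolic equation, with the parameter fixed by the discrepancy principle. The Lagrange multiplier of the constraint can grow exponentially in a negative power of the radius of the ball. An estimate of the computational cost should therefore show how it depends on the multiplier.

Lazar, Molinari and Peypouquet \cite{LMP} solved the problem by an expansion in eigenfunctions. Grubi\v{s}i\'c, Lazar, Naki\'c and Tautenhahn \cite[Theorem 2.3]{GLNT} gave a formula for every upper-bounded self-adjoint generator, and this is the result we strengthen. Related work treats distributed controls \cite{LM}, the joint choice of the initial state and an input in finite dimensions \cite{LV}, and penalisation of the terminal constraint \cite{Kwon}.

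Two ingredients of the formula in \cite{GLNT} are not finite. It contains a transcendental function of the generator, and the multiplier is the root of an equation that contains another such function. In \cite{GLNT} these functions are fitted numerically by rational ones \cite{BG}, and a general root finder is applied. Fast convergence is motivated there by the approximation theory of perturbed exponentials \cite{CMV,SS}. The functions actually needed are at best quotients of perturbed exponentials, and no bound is given for the total number of linear problems solved.

Similar questions arise in other fields. If the cost has no trajectory term, the optimal final state is given by a Fermi--Dirac function of the generator, and the multiplier corresponds to the chemical potential. Efficient rational approximants for a known potential are constructed in \cite{LLYE,Moussa}, and a practical search for the potential is developed in \cite{JL}. Rational Krylov methods for ill-posed problems are analysed in \cite{Grimm,Kindermann}. Their elementary step is the solution of a Tikhonov system, which in our setting is the expensive object. For families of exponential and Stieltjes functions on a bounded spectral interval, one set of shifts gives geometric convergence for all values of the parameter \cite{DKZ,MR}. We do not know of a bound for the whole control problem, multiplier included, or of any lower bound for it.

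Under the hypotheses of \cite{GLNT} we construct a rational function of the generator that corrects the unconstrained minimiser to an exactly admissible and nearly optimal control. The number of resolvent evaluations is logarithmic in the accuracy, in the multiplier and in the relative amount by which the unconstrained minimiser violates the constraint. The constant is absolute, and the count includes the search for the multiplier. When the radius is at most half of the unconstrained distance to the target, we prove a lower bound of the same order for the heat equation on the line.

The shifts in this construction are chosen adaptively, and this turns out to be necessary. With $n$ shifts fixed in advance, geometric convergence fails in the same example for almost every radius. We find the exact substitute for it, namely the rate $\exp(-(\pi^2/2+o(1))n/\log n)$, and give real shifts that attain it for all data.

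Several of our tools are classical. Reciprocals of Taylor polynomials come from \cite{CMV}. The square-root degree bound for Chebyshev expansions of the exponential can be found in \cite{SV}, and Newton's method with increasing precision in \cite{Brent}. We also use Hermite--Walsh interpolation \cite{Walsh} and the exactness property of rational Krylov spaces \cite{Guettel}. Two steps are specific to this paper. The first passes from one trial multiplier to the next with a small \emph{relative} error, so that the search stays cheap even when the scalar equation is very flat. The second is a barrier argument that turns the motion of the poles with the multiplier into a sharp lower bound.

Section~\ref{sec:main} contains the setting and the main result, Theorem~\ref{thm:main}. The lower bound is proved in Section~\ref{sec:lower}, and prescribed shifts are treated in Section~\ref{sec:fixed}. The last section lists what remains open.

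\section{Setting of the problem and construction of the solution}\label{sec:main}

Throughout, $A$ is a self-adjoint operator in a complex Hilbert space $\cH$ with $\sigma(A)\subset(-\infty,\kappa]$, and $S_t=\e^{tA}$. We fix $T,\alpha,\eps>0$, a weight $\beta\in L^\infty((0,T);[0,\infty))$, functions $f,w\in L^2((0,T);\cH)$ and a target $y^*\in\cH$. The mild solution of $y'=Ay+f$, $y(0)=u$, is
\[
 y_u(t)=S_tu+\int_0^tS_\tau f(t-\tau)\dd\tau .
\]
We call $u$ \emph{admissible} if $\norm{y_u(T)-y^*}\le\eps$. The optimal control $\uopt$ is the admissible minimiser of
\[
 J(u)=\frac\alpha2\norm{u}^2+\frac12\int_0^T\beta(t)\norm{y_u(t)-w(t)}^2\dd t .
\]
Without the constraint the minimiser is $\umin=\Psi^{-1}\psi$, where
\[
 \Psi=\alpha\Id+\int_0^T\beta(t)S_{2t}\dd t,\qquad
 \psi=\int_0^T\beta(t)S_t\bigl(w(t)-y_0(t)\bigr)\dd t .
\]
Let $\ymin$ be its final state and put $d=y^*-\ymin$. If $\eps\ge\norm d$, then $\uopt=\umin$. From now on we assume
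\[
 0<\eps<\norm d,\qquad\text{and we put}\quad \gamma=1-\eps/\norm d .
\]
In this case \cite[Theorem 2.3]{GLNT}, rearranged, states that
\begin{equation}\label{eq:GLNT}
 \uopt=\umin+\mu^\eps(\mu^\eps S_{2T}+\Psi)^{-1}S_Td,
\end{equation}
where $\mu^\eps>0$ is the unique solution of $\norm{(\mu S_{2T}+\Psi)^{-1}\Psi d}=\eps$.

It is convenient to remove the scales. Put $B=T(\kappa-A)\ge0$, $m^\eps=\mu^\eps\e^{2\kappa T}/\alpha$ and
\begin{equation}\label{eq:E}
 E(z)=\e^{2z}+\frac1\alpha\int_0^T\beta(t)\e^{2\kappa t}\e^{2(1-t/T)z}\dd t=\int_{[0,2]}\e^{sz}\dd\nu(s).
\end{equation}
Here $\nu$ is a finite positive measure with a unit atom at $s=2$. In particular, $\e^{2x}\le E(x)\le E(0)\e^{2x}$ for $x\geq0$. For $m>0$ let
\[
 g_m(x)=\frac{m\e^x}{E(x)+m},\qquad R_m(x)=1-\e^{-x}g_m(x)=\frac{E(x)}{E(x)+m}.
\]
The operator $\Psi$ is the function $\alpha\e^{-2x}E(x)$ of $B$, so \eqref{eq:GLNT} becomes
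\begin{equation}\label{eq:formula}
 \uopt=\umin+\e^{-\kappa T}g_{m^\eps}(B)d,\qquad \norm{R_{m^\eps}(B)d}=\eps .
\end{equation}
For any bounded Borel function $r$, the control $u=\umin+\e^{-\kappa T}r(B)d$ satisfies
\begin{equation}\label{eq:residual}
 y^*-y_u(T)=\bigl(\Id-\e^{-B}r(B)\bigr)d .
\end{equation}
We denote by $\rho$ the spectral measure of $B$ at $d/\norm d$. It is a probability measure on $[0,\infty)$.

A \emph{solve} is the computation of $(B-z)^{-1}v$ for one vector $v$ and one \emph{shift} $z\in\CC\setminus[0,\infty)$, that is, one evaluation of the resolvent of $A$. We count only solves. Linear combinations, inner products and scalar computations, such as integrals against $\nu$ and zeros of polynomials, are free. All operations are exact.

For a polynomial $q$ with zeros $z_1,\dots,z_n\notin[0,\infty)$, listed with multiplicity, we write
\[
 \cR_q=\{p/q: \deg p\le\deg q\},\qquad V_q=\{r(B)d: r\in\cR_q\}.
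\]
The functions $\prod_{l\le k}(x-z_l)^{-1}$, $0\le k\le n$, form a basis of $\cR_q$. Hence $V_q$ is spanned by the vectors
\begin{equation}\label{eq:chain}
 d_0=d,\qquad d_l=(B-z_l)^{-1}d_{l-1},\quad 1\le l\le n .
\end{equation}
After these $n$ solves we know $r(B)d$, and therefore $\int r\dd\rho$, for every $r\in\cR_q$. Passing later from $q$ to a multiple $qq_1$ costs $\deg q_1$ further solves.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eps<\norm d$ and $0<\delta\le1/2$. From $d$, $\eps$, $\delta$ and the scalar data $\alpha,\beta,\kappa,T$, the procedure described below constructs a number $\tilde\mu$, a real rational function $r$ bounded on $[0,\infty)$, and the vector $r(B)d$, such that
\begin{enumerate}[(a)]
 \item $\mu^\eps\le\tilde\mu\le(1+\delta)\mu^\eps$;
 \item the control $\tilde u=\umin+\e^{-\kappa T}r(B)d$ is admissible;
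 \item $\norm{\tilde u-\uopt}\le\delta\norm{\uopt-\umin}$.
\end{enumerate}
The procedure uses $A$ only through solves. Their total number and the degree of $r$ are at most $C\Lambda$, where
\[
 \Lambda=\log\frac{2+m^\eps}{\gamma\delta}.
\]
\end{theorem}

\begin{remark}
Formula \eqref{eq:GLNT} is the limit $\delta\to0$. The procedure needs no bound on $\mu^\eps$, no information on the spectrum besides $\kappa$, and no regularity of $\beta$ or $d$. By Lemma~\ref{lem:taylor} below, one accurate evaluation of \eqref{eq:formula} for a known multiplier costs $O(\Lambda)$ solves. The theorem says that the entire search fits into a budget of the same order.
\end{remark}

\begin{remark}
The count can be bounded in terms of the data. Suppose that $\norm{\mathbf 1_{(X,\infty)}(B)d}\le\eps/2$ for some $X\geq0$. Since $R_m\le E(X)/m$ on $[0,X]$ and $R_m\le1$, we have $\eps\le E(X)\norm d/m^\eps+\eps/2$. Thus
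\begin{equation}\label{eq:apriori}
 m^\eps\le2E(0)\,\e^{2X}\norm d/\eps .
\end{equation}
If $d$ is in the domain of $B^s$ for some $s>0$, one may take $X=(2\norm{B^sd}/\eps)^{1/s}$.
\end{remark}

\begin{remark}
The vectors $\umin$ and $\ymin$ are regarded as given. They depend neither on $y^*$ nor on $\eps$, and they vanish if $f=w=0$. Corollary~\ref{cor:raw} accounts for their computation in general.
\end{remark}

The proof rests on three lemmas. The first describes the scalar equation in the variable $\theta=\log m$.

\begin{lemma}\label{lem:phi}
Let $F\ge1$ be continuous on $[0,\infty)$ and put $\varphi_F(\theta)=\int F^2(F+\e^\theta)^{-2}\dd\rho$. Then $\varphi_F'<0$, and $\varphi_F$ decreases from $1$ to $0$ on $\RR$. Moreover,
\[
 \varphi_F(\theta)\ge\frac1{(1+\e^\theta)^2},\qquad
 |\varphi_F'(\theta)|\ge\frac{1-\varphi_F(\theta)}{(1+\e^\theta)^2},\qquad
 |\varphi_F'(\theta')|\le\e^{2|\theta-\theta'|}|\varphi_F'(\theta)| .
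\]
\end{lemma}

\begin{proof}
With $t=\e^\theta/F\in(0,\e^\theta]$, the integrand is $(1+t)^{-2}$ and its derivative in $\theta$ is $-2t(1+t)^{-3}$. This gives the monotonicity, the limits and the first inequality. The second follows from $1-(1+t)^{-2}\le2t/(1+t)$. The third holds because the logarithmic derivative of $t(1+t)^{-3}$ in $\theta$ is $1-3t/(1+t)\in(-2,1)$.
\end{proof}

Let $e_k(x)=\sum_{l\le k}x^l/l!$. The function $e_k(x)\e^{-x}$ is nonincreasing on $[0,\infty)$, and we have the inequality of \cite{CMV},
\begin{equation}\label{eq:CMV}
 0\le 1/e_k(x)-\e^{-x}\le2^{-k},\qquad x\ge0 .
\end{equation}
Indeed, for $l>k$ the coefficient of $x^l/l!$ in $\e^xe_k(x)$ is $\sum_{i\le k}\binom li\ge2^k$, so that $\e^x-e_k(x)\le2^{-k}\e^xe_k(x)$.

\begin{lemma}\label{lem:taylor}
Let $P$ be the Taylor polynomial of $E$ at $0$ of degree $2n$. For $m>0$ put $r_m=m\bigl(e_n/(P+m)+2^{-n}\bigr)$. Then on $[0,\infty)$ we have $P\ge1$ and
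\[
 0\le\frac1{P+m}-\frac1{E+m}\le4^{-n},\qquad 0\le r_m-g_m\le3m2^{-n}.
\]
\end{lemma}

\begin{proof}
We have $P(x)=\int e_{2n}(sx)\dd\nu(s)\ge1$. The monotonicity of $e_{2n}(x)\e^{-x}$ gives
$1\le(E+m)/(P+m)\le\e^{2x}/e_{2n}(2x)$. Since $E+m\ge\e^{2x}$, it follows that
\[
 0\le\frac1{P+m}-\frac1{E+m}\le\frac1{e_{2n}(2x)}-\e^{-2x}\le4^{-n}.
\]
Using $e_n(x)^2\le e_{2n}(2x)$ and \eqref{eq:CMV} we also get
\[
 -2^{-n}\le-(\e^x-e_n)\e^{-2x}\le\frac{e_n}{P+m}-\frac{\e^x}{E+m}\le e_n\bigl(e_n^{-2}-\e^{-2x}\bigr)\le2\cdot2^{-n}.\qedhere
\]
\end{proof}

At low accuracy a much smaller degree suffices for $1-R_m$. We write $\log_+=\max\{\log,0\}$.

\begin{lemma}\label{lem:cheb}
For $m>0$ and $j\ge1$ there is an explicit real polynomial $Q$, positive on $[0,\infty)$, such that
\[
 \deg Q\le10\sqrt{j(j+\log_+m)},\qquad \sup_{x\ge0}\Bigl|\frac m{E(x)+m}-\frac1{Q(x)}\Bigr|\le\e^{-j}.
\]
\end{lemma}

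\begin{proof}
Put $j'=j+\log_+m$ and $W=1+E/m$. Like $E$, the function $W$ is an integral of $\e^{sx}$ against a positive measure on $[0,2]$. If $W(0)\ge\e^j$, take $Q=\e^j$. Otherwise let $X$ be the least positive integer with $W(X)\ge2\e^j$. From $\e^{2(X-1)}/m\le W(X-1)<2\e^j$ we get $X\le2j'$ and $W(X)\le2\e^{j+2}$.

Let $Q$ be the Chebyshev series of $W$ on $[0,X]$, truncated at degree $K=\lceil9\sqrt{jj'}\rceil$. With $x=X(1+t)/2$ and $a=sX/2\le X$ we have
\[
 \e^{sx}=\e^a\sum_{k\in\mathbb Z}I_k(a)\mathrm T_{|k|}(t),\qquad \sum_{k\in\mathbb Z}I_k(a)\e^{k\lambda}=\e^{a\cosh\lambda},
\]
where $\mathrm T_k$ are the Chebyshev polynomials and $I_k=I_{-k}\ge0$ the modified Bessel functions. Take $\lambda=\sqrt{j/j'}\le1$. As $\cosh\lambda\le1+\lambda^2$,
\[
 \e^a\sum_{|k|>K}I_k(a)\le2\e^{2a}\e^{X\lambda^2-K\lambda}\le2\e^{sX}\e^{-7j}.
\]
Integration in $s$ gives $|W-Q|\le2W(X)\e^{-7j}\le\e^{-j}/2$ on $[0,X]$. There $W\ge1$ and $Q\ge1/2$, so $|1/W-1/Q|\le\e^{-j}$.

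The Chebyshev coefficients of $Q$ are nonnegative, so $Q$ is nondecreasing on $[X,\infty)$. On that interval $1/W$ and $1/Q$ therefore both lie in $(0,\e^{-j}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing $d$ and $\eps$ by $\norm d$ does not change $m^\eps$, so we assume $\norm d=1$. Then $\log m^\eps$ is the root of $\varphi_E=\eps^2$.

\emph{Step 1: a rational equation.}
Let $L$ run through the powers of two, starting from the least one with $\e^{-L}\le\gamma\delta/2$. Note that $L\ge2$. For each $L$ take $P$ from Lemma~\ref{lem:taylor} with $n=8L$, and stop as soon as $\varphi_P(L)\le\eps^2$. This test needs the vector $(P/(P+\e^L))(B)d$, hence $16L$ solves. Since $\varphi_P\le\varphi_E$, it succeeds whenever $\e^L\ge m^\eps$. So we stop with $L\le2\Lambda$, after at most $32L$ solves.

Fix these $L$, $n$ and $P$. Write $\varphi=\varphi_P$, let $\bar\theta$ be the root of $\varphi=\eps^2$, and put
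\[
 D=|\varphi'(\bar\theta)|,\qquad\eta=\e^{-3L}\le\gamma\delta/32 .
\]
We have $\bar\theta\le L$ and $\gamma\ge4\e^{-L}$. Lemma~\ref{lem:phi} gives $\e^{\bar\theta}\ge\gamma$ and $D\ge\gamma\e^{-2L}/4$. Hence $|\bar\theta|\le L$ and $D\ge\eta$. The same lemma shows that, for $0<\omega\le1/4$,
\begin{equation}\label{eq:sep}
 |\theta-\bar\theta|\ge\omega\quad\Longrightarrow\quad|\varphi(\theta)-\eps^2|>\omega D/2 .
\end{equation}
By Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:close}
 0\le\frac{\e^\theta}{P+\e^\theta}-\frac{\e^\theta}{E+\e^\theta}\le\e^{-9L}\qquad\text{for }\theta\le L+1 .
\end{equation}
Thus $\varphi_E(\bar\theta+\eta)\le\eps^2-\eta^2/2+2\e^{-9L}<\eps^2$, and so
\begin{equation}\label{eq:roots}
 \bar\theta\le\log m^\eps\le\bar\theta+\eta .
\end{equation}

\emph{Step 2: moving between trial values.}
Put $v_\theta=1/(P+\e^\theta)$. Then
\begin{equation}\label{eq:incr}
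\begin{aligned}
 \varphi(\theta')-\varphi(\theta)&=(\e^\theta-\e^{\theta'})\int P^2v_\theta v_{\theta'}(v_\theta+v_{\theta'})\dd\rho,\\
 \varphi'(\theta)&=-2\e^\theta\int P^2v_\theta^3\dd\rho .
\end{aligned}
\end{equation}
Call a rational function $v$ a \emph{$\tau$-model at $\theta$} if $\e^{-\tau}\le v/v_\theta\le\e^\tau$ on $[0,\infty)$. The integrands in \eqref{eq:incr} are positive. If $v_\theta$ and $v_{\theta'}$ are replaced by $\tau$-models, each right-hand side is therefore multiplied by a number in $[\e^{-3\tau},\e^{3\tau}]$, however small that right-hand side is.

Let $\theta'\le L+1$, $h=|\theta-\theta'|$ and $h+2\le j\le9L$. Take $Q$ from Lemma~\ref{lem:cheb} for $m=\e^{\theta'}$ and this $j$. Then
\begin{equation}\label{eq:degQ}
 \deg Q\le33\sqrt{jL},
\end{equation}
and $|1/Q-\e^{\theta'}v_{\theta'}|\le2\e^{-j}$ by \eqref{eq:close}. The quotient
\[
 v_{\theta'}/v_\theta=1+(\e^{\theta-\theta'}-1)\,\e^{\theta'}v_{\theta'}
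\]
lies between $1$ and $\e^{\theta-\theta'}$. So $1+(\e^{\theta-\theta'}-1)/Q$ approximates it with relative error at most $2\e^{h-j}<1/2$. Consequently, if $v$ is a $\tau$-model at $\theta$, then
\begin{equation}\label{eq:transfer}
 v\cdot\Bigl(1+\frac{\e^{\theta-\theta'}-1}{Q}\Bigr)\quad\text{is a $(\tau+4\e^{h-j})$-model at $\theta'$.}
\end{equation}

\emph{Step 3: bisection with decreasing precision.}
Put $\omega=1/32$, $h_i=2^{-i}L$ and $i_*=5+\log_2L$, so that $h_{i_*}=\omega$. Start from $\theta_0=0$, with the exact function $v_0$ and the exact value $a_0=\varphi(0)$. For $i=1,\dots,i_*$ do the following.
\begin{itemize}
 \item Set $\theta_i=\theta_{i-1}+h_i$ if $a_{i-1}>\eps^2$, and $\theta_i=\theta_{i-1}-h_i$ otherwise.
 \item Move the model from $\theta_{i-1}$ to $\theta_i$ by \eqref{eq:transfer}, with $j=7h_i+11$. Call the polynomial used $Q_i$.
 \item Obtain $a_i$ by adding to $a_{i-1}$ the first expression in \eqref{eq:incr}, evaluated with the models at $\theta_{i-1}$ and $\theta_i$.
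\end{itemize}
The conditions of Step 2 hold, because $|\theta_i|<L$ and $7h_i+11\le9L$. The model at $\theta_i$ is a $\tau_i$-model with
\[
 \tau_i=4\e^{-11}\sum_{l=1}^i\e^{-6h_l}\le24\e^{-11}\e^{-5h_i},
\]
where we used $\sum_{l\le i_*}\e^{-h_l}\le6$. In particular, $\e^{3\tau_i}-1\le4\tau_i$.

We claim that $|\theta_i-\bar\theta|\le h_i+\omega$. This is true for $i=0$. Suppose it holds up to some $i<i_*$. For $1\le l\le i$, the segment from $\theta_{l-1}$ to $\theta_l$ lies within $2h_l+\omega$ of $\bar\theta$. Lemma~\ref{lem:phi} then gives $|\varphi(\theta_l)-\varphi(\theta_{l-1})|\le2h_l\e^{4h_l}D$. Since $\sum_lh_l\e^{-h_l}\le2$,
\[
 |a_i-\varphi(\theta_i)|\le\sum_{l=1}^i4\tau_l\cdot2h_l\e^{4h_l}D\le384\e^{-11}D<\omega D/2 .
\]
If $|\theta_i-\bar\theta|\ge\omega$, then by \eqref{eq:sep} the next move is towards $\bar\theta$, and the claim follows for $i+1$. If $|\theta_i-\bar\theta|<\omega$, it follows for either direction. We end with $|\theta_{i_*}-\bar\theta|\le1/16$.

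All integrands used up to stage $i$ belong to $\cR_q$ with $q=((P+1)Q_1\cdots Q_i)^3$, and each of these denominators divides the next. By \eqref{eq:degQ} the number of solves in this step is at most
\[
 48L+99\sqrt L\sum_{i=1}^{i_*}\sqrt{7h_i+11}=O(L).
\]

\emph{Step 4: Newton's method with increasing precision.}
Put $\sigma_0=\theta_{i_*}$ and $\omega_i=4^{-1-2^i}$, so that $\omega_0=1/16$ and $\omega_{i+1}=4\omega_i^2$. Carry out \eqref{eq:chain} for $q=(P+\e^{\sigma_0})^3$. This takes $48L$ solves and gives $\varphi(\sigma_0)$ exactly.

Suppose that $|\sigma_i-\bar\theta|\le\omega_i$ and $\omega_i>\eta$. Move the exact function $v_{\sigma_0}$ to $\sigma_i$ by \eqref{eq:transfer}, with $j=2+2\log(1/\omega_i)\le9L$. Since $|\sigma_i-\sigma_0|\le1/8$, the result is an $\omega_i^2$-model. With at most $3\deg Q$ further solves, \eqref{eq:incr} gives approximations $a$ of $\varphi(\sigma_i)$ and $a'$ of $\varphi'(\sigma_i)$. By Step 2 and Lemma~\ref{lem:phi},
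\[
 |a-\varphi(\sigma_i)|\le(\e^{3\omega_i^2}-1)\tfrac18\e^{1/4}|\varphi'(\sigma_i)|,\qquad
 \e^{-3\omega_i^2}\le a'/\varphi'(\sigma_i)\le\e^{3\omega_i^2}.
\]
Set $\sigma_{i+1}=\sigma_i-(a-\eps^2)/a'$. For some $\xi$ between $\sigma_i$ and $\bar\theta$,
\[
 \sigma_{i+1}-\bar\theta=(\sigma_i-\bar\theta)\Bigl(1-\frac{\varphi'(\xi)}{a'}\Bigr)-\frac{a-\varphi(\sigma_i)}{a'} .
\]
As $\omega_i\le1/16$, we conclude that
\[
 |\sigma_{i+1}-\bar\theta|\le\omega_i(\e^{2\omega_i+3\omega_i^2}-1)+\tfrac18(\e^{3\omega_i^2}-1)\e^{1/4+3\omega_i^2}\le3\omega_i^2+\omega_i^2=\omega_{i+1}.
\]
We stop at the first $i$ with $\omega_i\le\eta$ and put $\sigma=\sigma_i$. The values of $j$ used are comparable to $2^i$ and do not exceed $9L$, so their square roots sum to $O(\sqrt L)$. By \eqref{eq:degQ} this step also takes $O(L)$ solves.

\emph{Step 5: the control.}
Put $\tilde m=\e^{\sigma+2\eta}$, $\tilde\mu=\alpha\e^{-2\kappa T}\tilde m$ and
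\begin{equation}\label{eq:final}
 r=r_{\tilde m}=\tilde m\Bigl(\frac{e_n}{P+\tilde m}+2^{-n}\Bigr).
\end{equation}
Computing $r(B)d$ takes $16L$ solves. By \eqref{eq:roots} we have $m^\eps\le\tilde m\le\e^{3\eta}m^\eps\le(1+4\eta)m^\eps$, which proves (a).

Since $\tilde m\le\e^{L+1}$, Lemma~\ref{lem:taylor} gives $0\le r-g_{\tilde m}\le3\e^{L+1}2^{-8L}\le\eta$. Also $R_{\tilde m}\ge1/(1+\tilde m)\ge\eta$. Therefore
\[
 0\le R_{\tilde m}-\eta\le1-\e^{-x}r\le R_{\tilde m}\le R_{m^\eps},
\]
and (b) follows from \eqref{eq:formula} and \eqref{eq:residual}.

Finally, $g_m$ increases and $g_m/m$ decreases with $m$. Hence $0\le r-g_{m^\eps}\le4\eta g_{m^\eps}+\eta$. Moreover $\norm{g_{m^\eps}(B)d}\ge\norm{d-R_{m^\eps}(B)d}\ge\gamma$. The relative error in (c) is thus at most $4\eta+\eta/\gamma\le\delta$. All constants in the counts are absolute, and $L\le2\Lambda$.
\end{proof}

We close the section by including the cost of the unconstrained problem. Integrals of $f$ and $w$ against scalar functions do not involve $A$ and are not counted.

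\begin{corollary}\label{cor:raw}
Fix the data, with $0<\eps<\norm d$. As $\delta\to0$, an admissible control within $\delta$ of $\uopt$ can be obtained from $y^*$, $f$ and $w$ with $O(\log^2(1/\delta))$ solves. If $\beta$ vanishes near $t=0$ and $f$ vanishes near $t=T$, then $O(\log(1/\delta))$ solves suffice. Here the constants depend on the data.
\end{corollary}

The second case covers the numerical examples of \cite{GLNT}.

\begin{proof}
For $0\le a\le1/2$ and $x\ge0$ we have
\begin{equation}\label{eq:family}
 0\le e_k(ax)/e_k(x)-\e^{-(1-a)x}\le2\e^{-k/4}.
\end{equation}
The left inequality is the monotonicity of $e_k(x)\e^{-x}$. For $x\le k/2$ the difference is at most $\e^{ax}2^{-k}\le\e^{-k/4}$ by \eqref{eq:CMV}. The quotient is nonincreasing in $x$, because $\log e_k(\e^t)$ is convex in $t$. So for $x\ge k/2$ it is at most $2\e^{-k/4}$.

By \eqref{eq:family}, on an interval $[t_1/2,t_1]\subset(0,2T]$ all operators $S_t$ are approximated within $O(\e^{-k/4})$ by rational functions of $B$ with the common denominator $e_k(t_1x/T)$. Expand them in the basis behind \eqref{eq:chain} and use Horner's scheme. For $v\in L^2((0,2T);\cH)$ this gives $\int_{t_1/2}^{t_1}S_tv(t)\dd t$ with $k$ solves, with an error $O(\e^{-k/4})\int_{t_1/2}^{t_1}\norm{v}\dd t$. The integral over $(0,t_0)$ is $O(\sqrt{t_0})$. Hence $\int_0^{2T}S_tv(t)\dd t$ is obtained within $\tau$ from $O(\log(1/\tau))$ dyadic intervals, with $k=O(\log(1/\tau))$. If $v$ vanishes near $0$, a bounded number of intervals is enough.

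Extend the data by zero outside $(0,T)$. Then $y_0(T)$ and $\psi$ are integrals of this form, with
\[
 v(t)=f(T-t)\qquad\text{and}\qquad v(t)=\beta(t)w(t)-\int_{t/2}^t\beta(s)f(2s-t)\dd s,
\]
respectively. The same construction approximates the function $\alpha\e^{-2x}E(x)\ge\alpha$ uniformly by a rational function. Its reciprocal has the same degree and approximates $\Psi^{-1}$. In this way we get $u'$ and $d'$ with $\norm{u'-\umin}+\norm{d'-d}\le\tau$. The cost is $O(\log^2(1/\tau))$ solves in general and $O(\log(1/\tau))$ in the second case.

Put $\tau'=(1+\e^{\kappa T})\tau$, so that $\norm{y^*-y_{u'}(T)-d'}\le\tau'$. For small $\tau$, run the procedure of Theorem~\ref{thm:main} with the vector $d'$, the radius $\eps-\tau'$ and the accuracy $\tau$. Then $u=u'+\e^{-\kappa T}r(B)d'$ is admissible. The multiplier $m'$ belonging to these data satisfies $\norm{R_{m'}(B)d}=\eps+O(\tau)$. By Lemma~\ref{lem:phi}, $m'=m^\eps+O(\tau)$, so the procedure takes $O(\log(1/\tau))$ solves. Since $0\le\partial_mg_m\le1$ on $[0,\infty)$, we get $\norm{u-\uopt}=O(\tau)$. It remains to take $\tau$ to be a small multiple of $\delta$.
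\end{proof}

\section{Optimality of the number of solves}\label{sec:lower}

In this section we show that the order $\Lambda$ cannot be lowered in the range $\eps\le\norm d/2$. One example serves for all radii and all accuracies.

\begin{example}\label{ex:line}
Let $\cH=L^2(\RR)$, $A=\partial_s^2$, $\kappa=0$, $f=w=0$ and $y^*(s)=T^{-1/4}\e^{-|s|/\sqrt T}$. The weights $\alpha$ and $\beta$ are arbitrary. Then $\umin=0$, $d=y^*$ and $\norm d=1$. The Fourier transform gives
\begin{equation}\label{eq:rho}
 \dd\rho=\frac2\pi\frac{\dd x}{\sqrt x\,(1+x)^2},\qquad
 \norm{F(B)d}^2=\frac2\pi\int_\RR\frac{|F(\xi^2)|^2}{(1+\xi^2)^2}\dd\xi .
\end{equation}
\end{example}

Every vector produced from $d$ by $n$ solves and linear combinations lies in some $V_q$ with $\deg q\le n$. In the next theorem the shifts and coefficients may depend on everything, including $\mu^\eps$.

\begin{theorem}\label{thm:lower}
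In Example~\ref{ex:line} let $0<\eps,\delta\le1/2$. If some $u\in V_q$ is admissible and satisfies $\norm{u-\uopt}\le\delta\norm{\uopt}$, then
\[
 1+\deg q\ge c\bigl(\eps^{-4/3}+\log(1/\delta)\bigr)\ge c'\Lambda ,
\]
where $c,c'>0$ depend only on $E(0)=1+\norm\beta_{L^1}/\alpha$.
\end{theorem}

A rational function cannot follow an exponential over a distance much longer than its degree. For uniform approximation this goes back to Newman \cite{Newman}. We need a version with an exceptional set.

\begin{lemma}\label{lem:follow}
Let $r$ be a quotient of polynomials of degree at most $n$. Let $a\in\RR$, $h,c_0>0$, $K\ge1$, and fix a sign. Suppose that $K^{-1}\le|r(x)|/(c_0\e^{\pm x})\le K$ on $[a,a+2h]$, outside a set of Lebesgue measure at most $h/2$. Then $h\le16n+2\log K$.
\end{lemma}

\begin{proof}
For $\zeta\in\CC\setminus\{0,-1\}$ we have
\[
 \bigl|\log|(\zeta+1)/\zeta|\bigr|\le\log(1+1/|\zeta|)+\log(1+1/|\zeta+1|).
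\]
Over a horizontal segment of length one, each term on the right has integral at most $2\int_0^{1/2}\log(1+1/t)\dd t<2$. Apply this with $\zeta=(x-z)/h$ for each zero and each pole $z$ of $r$. We obtain
\[
 \int_a^{a+h}\bigl|\log|r(x+h)/r(x)|\bigr|\dd x\le8nh .
\]
The integrand is at least $h-2\log K$ on a set of measure at least $h/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $u=r(B)d$ with $r\in\cR_q$, and put $n=\deg q$, $m=m^\eps$. The constants below depend only on $E(0)$. On $[0,Y]$ the density of $\rho$ is at least $\frac2\pi(1+Y)^{-5/2}$.

Take $h=16n+2$. By Lemma~\ref{lem:follow} with $K=2$, the inequality $|1-\e^{-x}r|>1/2$ holds on a subset of $[0,2h]$ of measure greater than $h/2$. Admissibility and \eqref{eq:residual} give $\eps^2\ge h(1+2h)^{-5/2}/(4\pi)$. Thus
\[
 \eps^{-4/3}\le C(n+1).
\]
Next, $m\ge1$ because $1/(1+m)\le\eps$. For $X=2\eps^{-4/3}$ we have $\rho((X,\infty))\le\eps^2/4$. So \eqref{eq:apriori} shows that $\ell=\frac12\log m$ satisfies
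\[
 0\le\ell\le C\eps^{-4/3}.
\]
As $\gamma\ge1/2$, this proves the second inequality of the theorem.

It remains to bound $\log(1/\delta)$. Put $K=2(1+E(0))$, and now take $h=16n+2\log K+1$. We have $g_m\le\e^\ell$ on $[0,\infty)$, and
\[
 2/K\le g_m(x)/(m\e^{-x})\le1\qquad\text{for }x\ge\ell .
\]
By Lemma~\ref{lem:follow}, the inequality $|r-g_m|>g_m/2$ holds on a subset of $[\ell,\ell+2h]$ of measure greater than $h/2$. On that interval $g_m/2\ge\e^{\ell-2h}/K$. Therefore
\[
 \delta^2\e^{2\ell}\ge\norm{u-\uopt}^2\ge\frac h\pi(1+\ell+2h)^{-5/2}K^{-2}\e^{2\ell-4h}.
\]
Hence $\log(1/\delta)\le C(h+\ell)\le C(n+1)$.
\end{proof}

Other right-hand sides in the solves do not help. This follows by the usual rotation argument, cf.\ \cite{Nem}.

\begin{corollary}
Take the data of Example~\ref{ex:line} and $0<\eps,\delta\le1/2$. Suppose that a deterministic method uses the generator only through at most $n$ solves, with arbitrary right-hand sides. Suppose that it returns an admissible control of relative error at most $\delta$ for every generator $U^{-1}AU$, where $U$ is unitary and $Uy^*=y^*$. Then $2n+2\ge c'\Lambda$.
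\end{corollary}

\begin{proof}
We construct $U$ while the method runs. At each moment $U$ is an isometry from a finite-dimensional space containing all vectors seen so far onto some $V_q$. Initially $q=1$ and $Ud=d$. Note that $\dim V_q=1+\deg q$ by \eqref{eq:rho}.

Let $(z,v)$ be the next request. If $v$ is outside the domain of $U$, add it to the domain, multiply $q$ by $x+1$, and extend $U$. Then add any new direction to the domain, multiply $q$ by $x-z$, and extend $U$ again. Answer with $U^{-1}(B-z)^{-1}Uv$. At the end, add the output $u$ to the domain in the same way as $v$, and extend $U$ to a unitary operator on $\cH$.

All answers are correct for the generator $U^{-1}AU$. Hence $Uu\in V_q$ satisfies the hypotheses of Theorem~\ref{thm:lower}, with $\deg q\le2n+1$.
\end{proof}

\section{Approximation with prescribed shifts}\label{sec:fixed}

The poles of \eqref{eq:final} depend on the computed multiplier. It would be convenient to fix the shifts beforehand, so that the same factorisations serve for all radii and targets. In this section we determine the price of doing so.

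For $n\ge100$ let $k=\lfloor n/\sqrt{\log n}\rfloor$ and
\[
 q_n^*(x)=(x+1)^k(x+n)^k\prod_{l=1}^{n-2k}\bigl(x+n^{l/(n-2k)}\bigr).
\]
These shifts depend only on $n$, and every solve is a positive definite problem. Let $Z_n$ be the orthogonal compression of $Z=(\Id+B)^{-1}$ to $V_{q_n^*}$. It is known after $n+1$ solves, since $ZV_{q_n^*}\subset V_{(x+1)q_n^*}$. The matrix $B_n=Z_n^{-1}-\Id$ is self-adjoint and nonnegative. We apply \eqref{eq:formula} to this matrix, that is, we define $m_n>0$ and $u_n$ by
\[
 \norm{R_{m_n}(B_n)d}=\eps,\qquad u_n=\umin+\e^{-\kappa T}g_{m_n}(B_n)d .
\]
The control $u_n$ need not be exactly admissible.

\begin{theorem}\label{thm:fixed}
\begin{enumerate}[(a)]
 \item For all data as in Section~\ref{sec:main} with $0<\eps<\norm d$,
 \[
  \limsup_{n\to\infty}\frac{\log n}n\log\norm{u_n-\uopt}\le-\frac{\pi^2}2 .
 \]
 \item Let $q_n$ be any polynomials with $\deg q_n\le n$ and without zeros in $[0,\infty)$, chosen independently of $\eps$. Then in Example~\ref{ex:line}, for almost every $\eps\in(0,1)$,
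 \[
  \limsup_{n\to\infty}\frac{\log n}n\log\dist(\uopt,V_{q_n})\ge-\frac{\pi^2}2 .
 \]
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed data Theorem~\ref{thm:main} gives geometric convergence in the number of solves. By part (b), prescribed shifts cannot do this in general, even if they are complex and adapted to $A$, $y^*$, $\alpha$ and $\beta$. The reason is that $g_m$ has an infinite row of poles near the imaginary axis, and this row moves with $m$.
\end{remark}

Both parts use the Green function of $\CC\setminus[0,\infty)$. Take square roots in the upper half-plane and put
\[
 G(z,\zeta)=\log\Bigl|\frac{\sqrt z-\overline{\sqrt\zeta}}{\sqrt z-\sqrt\zeta}\Bigr|
 =\frac12\log\frac{\cosh\frac{t-t'}2-\cos\frac{\vartheta+\vartheta'}2}{\cosh\frac{t-t'}2-\cos\frac{\vartheta-\vartheta'}2},
\]
where $z=\e^{t+\ii\vartheta}$, $\zeta=\e^{t'+\ii\vartheta'}$ and $0<\vartheta,\vartheta'<2\pi$. This is a positive decreasing function of $|t-t'|$. Integrating the identity $\int_\RR\sin a\,(\cosh t-\cos a)^{-1}\dd t=2(\pi-a)$, $0<a<2\pi$, with respect to $a$ gives
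\begin{equation}\label{eq:green}
 \int_\RR G(\e^{t+\ii\vartheta},\zeta)\dd t=\min\{\vartheta,\vartheta'\}\bigl(2\pi-\max\{\vartheta,\vartheta'\}\bigr).
\end{equation}
To a polynomial $q$ with zeros $z_l\notin[0,\infty)$ we attach
\[
 U_q(z)=\sum_lG(z,z_l),\qquad b_q(\xi)=\prod_l\frac{\xi-\sqrt{z_l}}{\xi-\overline{\sqrt{z_l}}} .
\]
The function $U_q$ is nonnegative and superharmonic. We have $|b_q|=1$ on $\RR$ and $|b_q(\sqrt z)|=\e^{-U_q(z)}$. Adding \eqref{eq:green} for $\vartheta=\pi/2$ and $\vartheta=3\pi/2$ yields
\begin{equation}\label{eq:mass}
 \int_\RR U_q(\ii t)\frac{\dd t}{|t|}\le\pi^2\deg q .
\end{equation}
Finally, \eqref{eq:E} shows that
\begin{equation}\label{eq:asym}
 \e^{-2z}E(z)\to1\quad\text{as }\re z\to+\infty,\text{ uniformly in }\im z,
\end{equation}
and that $E$ is bounded on every left half-plane. We now prove one lemma for each part of the theorem.

\begin{lemma}\label{lem:upper}
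Fix $M>0$. Uniformly for $0<m\le M$, the functions $g_m$ and $R_m$ can be approximated in the supremum norm on $[0,\infty)$ by elements of $\cR_{q_n^*}$, with an error at most
\[
 \eta_n=\exp\bigl(-(\pi^2/2-o(1))\,n/\log n\bigr).
\]
\end{lemma}

\begin{proof}
Write $q=q_n^*$. By \eqref{eq:asym} there is $x_0\ge1$ such that $|E(z)+m|\ge\frac12\e^{2\re z}$ for $\re z\ge x_0$ and $m\le M$. The same inequality holds for $|\im z|\le1/2$, because there $\cos(s\im z)\ge1/2$ for $s\in[0,2]$. Let $F$ be $g_m$ or $1-R_m$. Then $F$ is holomorphic, with $|F(z)|\le C\e^{-\re z}$, on the closure of
\[
 \Omega_n=\{\re z>-1,\ |\im z|<1/2\}\cup\{\re z>x_0,\ |\im z|<n\}.
\]
The contour $\Gamma_n=\partial\Omega_n\cap\{\re z\le n\}$ has length $O(n)$ and distance at least $1/2$ from $[0,\infty)$.

All zeros of $q$ are negative, so $b_q(-\xi)=1/b_q(\xi)$. Hence $\Theta(\xi^2)=\frac12(b_q(\xi)+1/b_q(\xi))$ defines a function $\Theta\in\cR_q$. It satisfies $|\Theta|\le1$ on $[0,\infty)$ and $|\Theta|\ge\sinh U_q$ elsewhere. The function
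\[
 r(x)=\frac1{2\pi\ii}\int_{\Gamma_n}\Bigl(1-\frac{\Theta(x)}{\Theta(z)}\Bigr)\frac{F(z)}{z-x}\dd z
\]
belongs to $\cR_q$. Cauchy's formula on $\partial\Omega_n$ gives
\[
 \sup_{x\ge0}|F(x)-r(x)|\le C\e^{-n}+Cn/\sinh\bigl(\min_{\Gamma_n}U_q\bigr).
\]

To bound $U_q$ from below, fix a large $Y$ and let $n\to\infty$. The points of $\Gamma_n$ with $|z|\le Y$ stay in a fixed compact subset of $\CC\setminus[0,\infty)$. So do the points $z/n$ with $z\in\Gamma_n$ and $|z|\ge n/Y$. As $G(z,-n)=G(z/n,-1)$, the multiple shifts $-1$ and $-n$ give $U_q\ge c_Yk$ on both parts, with $c_Y>0$. This is of larger order than $n/\log n$.

The remaining points have $\re z=x_0$ and $Y\le|z|\le n/Y$. By symmetry let $\im z>0$, and put $\vartheta=\arg z$. The other $n-2k$ shifts give a Riemann sum, with step $\Delta=(\log n)/(n-2k)$, of a bounded unimodal function. Therefore
\[
 U_q(z)\ge\frac1\Delta\int_{-\log Y}^{\log Y}G(\e^{t+\ii\vartheta},-1)\dd t-C .
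\]
Here $1/\Delta\sim n/\log n$ and $\vartheta=\pi/2+O(1/Y)$. By \eqref{eq:green}, the integral tends to $\pi^2/2$ as $Y\to\infty$, uniformly in these points $z$.
\end{proof}

\begin{lemma}\label{lem:lower}
In Example~\ref{ex:line}, let $\cM\subset(0,\infty)$ be a compact set of positive measure and let $0<\eta<1/8$. There are constants $N_0$ and $C$, independent of $q$, such that the following holds. If $N\ge N_0$ and $\dist(g_m(B)d,V_q)\le\e^{-N}$ for all $m\in\cM$, then
\[
 \deg q\ge\frac2{\pi^2}(1-8\eta)N(\log N-C).
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\{z\in\CC:-E(z)\in\cM\}$ be the set of all poles of the functions $g_m$, $m\in\cM$. Put $N'=(1-8\eta)N$. We first show that, for large $N$,
\begin{equation}\label{eq:onSigma}
 U_q(z)\ge N'\qquad\text{if }z\in\Sigma,\quad1\le|z|\le\eta^3N,\quad|\im z|\ge|\re z| .
\end{equation}
Fix such a $z$ and let $m=-E(z)$. Choose $r\in\cR_q$ with $\norm{(r-g_m)(B)d}\le\e^{-N}$. The rational function $F_1(\xi)=r(\xi^2)b_q(\xi)/(\xi+\ii)^2$ has no poles in the closed upper half-plane and decays at infinity. By \eqref{eq:rho}, $\norm{F_1}_{L^2(\RR)}\le C$. Cauchy's formula then gives $|F_1(\xi)|\le C(\im\xi)^{-1/2}$. The function
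\[
 F_2(\xi)=(E(\xi^2)+m)F_1(\xi)-\frac{m\e^{\xi^2}b_q(\xi)}{(\xi+\ii)^2}
 =(E(\xi^2)+m)\,(r-g_m)(\xi^2)\,\frac{b_q(\xi)}{(\xi+\ii)^2}
\]
is holomorphic in a neighbourhood of the closed upper half-plane. Consider the upper half-disc of radius $\varrho=\sqrt{\eta N}$ about $0$. There $|E(\xi^2)+m|\le C\e^{2\eta N}$, so
\[
 |F_2(\xi)|\le C\e^{2\eta N}\bigl(1+(\im\xi)^{-1/2}\bigr),\qquad
 \int_{-\varrho}^\varrho|F_2|\dd\xi\le C\sqrt\varrho\,\e^{2\eta N-N}.
\]
Let $F_3$ be the primitive of $F_2$ with $F_3(0)=0$. Integrate first along the real axis and then vertically. For large $N$ this gives $|F_3|\le\e^{3\eta N-N}$ on the diameter and $|F_3|\le\e^{3\eta N}$ on the whole half-disc.

The harmonic measure of the arc at $\xi$ equals $\frac2\pi\arg\frac{\varrho+\xi}{\varrho-\xi}$, which is at most $2|\xi|/\varrho$. The maximum principle for $\log|F_3|$ therefore gives $|F_3(\xi)|\le\e^{-(1-7\eta)N}$ for $|\xi|\le2\eta\varrho$, $\im\xi\geq0$. We have $1\le|\sqrt z|\le\eta\varrho$ and $\im\sqrt z\ge\sin(\pi/8)>1/3$. Cauchy's estimate on the disc of radius $1/3$ about $\sqrt z$ yields
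\[
 \frac{m\,\e^{\re z-U_q(z)}}{|\sqrt z+\ii|^2}=|F_2(\sqrt z)|\le3\e^{-(1-7\eta)N}.
\]
Since $|z|\le\eta^3N$, this proves \eqref{eq:onSigma}.

Next we carry this bound from $\Sigma$ to the imaginary axis. Define
\[
 W(z)=\frac1{|\cM|}\int_\cM\log|E(z)+m|\dd m-\re z+C_1 .
\]
This function is continuous on $\CC$ and harmonic outside the closed set $\Sigma$. The average equals $\log_+|E(z)|+O(1)$. By \eqref{eq:asym} and the boundedness of $E$ on left half-planes, this is $2\max\{\re z,0\}+O(1)$. So for suitable constants $C_1$ and $C_2$,
\[
 |\re z|\le W(z)\le|\re z|+C_2\qquad\text{on }\CC .
\]
Let $t$ be real with $2\le|t|\le\eta^3N/2$, and put $a=|t|/2$. On the square $|\re z|\le a$, $|\im z-t|\le a$, consider
\[
 \chi(z)=\frac{2W(z)}a+\frac{(\im z-t)^2-(\re z)^2}{a^2}\ \ge\ \frac{|\re z|}a+\frac{(\im z-t)^2}{a^2}.
\]
Thus $\chi\ge0$ on the square and $\chi\ge1$ on its boundary. The function $U_q-N'(1-\chi)$ is lower semicontinuous on the square and superharmonic in its interior outside $\Sigma$. It is nonnegative on the boundary, and by \eqref{eq:onSigma} also at the points of $\Sigma$ in the square. By the minimum principle it is nonnegative on the whole square. At the centre we find
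\[
 U_q(\ii t)\ge N'(1-4C_2/|t|).
\]
Integrating this against $\dd t/|t|$ over $2\le|t|\le\eta^3N/2$ and using \eqref{eq:mass}, we obtain $\pi^2\deg q\ge2N'(\log N-C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) The vectors \eqref{eq:chain} for $q_n^*$ satisfy $d_l-(1+z_l)Zd_l=Zd_{l-1}$. Projecting onto $V_{q_n^*}$ gives the same relation with $Z_n$, that is, $d_l=(B_n-z_l)^{-1}d_{l-1}$. Hence $r(B_n)d=r(B)d$ for all $r\in\cR_{q_n^*}$. By Lemma~\ref{lem:upper} with $M=2m^\eps$,
\[
 \norm{F(B_n)d-F(B)d}\le2\eta_n\norm d\qquad\text{for }F\in\{g_m,R_m\},\ 0<m\le M .
\]
Both $\norm{R_m(B_n)d}$ and $\norm{R_m(B)d}$ decrease in $m$, and the latter has a negative derivative at $m^\eps$ by Lemma~\ref{lem:phi}. Therefore $m_n=m^\eps+O(\eta_n)$. As $0\le\partial_mg_m\le1$, we get $\norm{u_n-\uopt}=O(\eta_n)$.

(b) By Lemma~\ref{lem:phi}, $\eps\mapsto m^\eps$ is a $C^1$ diffeomorphism of $(0,1)$ onto $(0,\infty)$. The functions $m\mapsto\dist(g_m(B)d,V_{q_n})$ are continuous. If the assertion fails, there are consequently $a>\pi^2/2$, an index $n_0$ and a compact set $\cM$ of positive measure such that
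\[
 \dist(g_m(B)d,V_{q_n})\le\e^{-an/\log n}\qquad\text{for }m\in\cM,\ n\ge n_0 .
\]
Apply Lemma~\ref{lem:lower} with $N=an/\log n$. Since $N\log N\sim an$, it gives $1\ge2a(1-8\eta)/\pi^2$. This is false for small $\eta$.
\end{proof}

\section{Conclusion}

We have turned the solution formula of \cite{GLNT} into a finite construction under the same hypotheses. Given the unconstrained minimiser and its final state, it produces the multiplier and an admissible, nearly optimal control with $O(\Lambda)$ solves. For $\eps\le\norm d/2$ this order is optimal in the worst case. With shifts fixed in advance, the best rate valid for all data is $\exp(-(\pi^2/2+o(1))n/\log n)$.

The lower bounds concern an operator with continuous spectrum, and operators with sparse spectrum may need fewer solves. We have not shown that the factor $\gamma$ in $\Lambda$, or the square in Corollary~\ref{cor:raw}, is necessary. The constant in Theorem~\ref{thm:main} is large, and its best value is open. Rounding and discretisation errors are not analysed, and we report no numerical experiments. It would also be of interest to find corresponding bounds for generators that are not self-adjoint and for distributed or boundary controls, where the solution is in general no longer a function of one operator.

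\begin{thebibliography}{99}
\bibitem{BG} M.~Berljafa and S.~G\"uttel, \emph{The RKFIT algorithm for nonlinear rational approximation}, SIAM J. Sci. Comput. 39 (2017).
\bibitem{Brent} R.~P.~Brent, \emph{Multiple-precision zero-finding methods and the complexity of elementary function evaluation}, in Analytic Computational Complexity, Academic Press, 1976.
\bibitem{CMV} W.~J.~Cody, G.~Meinardus and R.~S.~Varga, \emph{Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems}, J. Approx. Theory 2 (1969).
\bibitem{DKZ} V.~Druskin, L.~Knizhnerman and M.~Zaslavsky, \emph{Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts}, SIAM J. Sci. Comput. 31 (2009).
\bibitem{Grimm} V.~Grimm, \emph{A conjugate-gradient-type rational Krylov subspace method for ill-posed problems}, arXiv:1908.03011.
\bibitem{GLNT} L.~Grubi\v{s}i\'c, M.~Lazar, I.~Naki\'c and M.~Tautenhahn, \emph{Optimal control of parabolic equations -- a spectral calculus based approach}, SIAM J. Control Optim. 61 (2023). We refer to the version arXiv:2109.13783.
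\bibitem{Guettel} S.~G\"uttel, \emph{Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection}, GAMM-Mitt. 36 (2013).
\bibitem{JL} W.~Jia and L.~Lin, \emph{Robust determination of the chemical potential in the pole expansion and selected inversion method for solving Kohn--Sham density functional theory}, arXiv:1708.04323.
\bibitem{Kindermann} S.~Kindermann, \emph{Regularization of linear inverse problems by rational Krylov methods}, arXiv:2601.10389.
\bibitem{Kwon} S.-S.~Kwon, \emph{Quantitative soft-to-hard terminal constraint convergence for the heat equation}, arXiv:2605.14060.
\bibitem{LM} M.~Lazar and C.~Molinari, \emph{Optimal distributed control of the heat-type equations by spectral decomposition}, Optimal Control Appl. Methods 42 (2021).
\bibitem{LMP} M.~Lazar, C.~Molinari and J.~Peypouquet, \emph{Optimal control of parabolic equations by spectral decomposition}, Optimization 66 (2017).
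\bibitem{LV} M.~Lazar and M.~Vla\v{s}i\'c, \emph{Twofold control: simultaneous optimization of initial conditions and control inputs}, arXiv:2611.06401.
\bibitem{LLYE} L.~Lin, J.~Lu, L.~Ying and W.~E, \emph{Pole-based approximation of the Fermi--Dirac function}, Chin. Ann. Math. Ser. B 30 (2009); arXiv:0906.1319.
\bibitem{MR} S.~Massei and L.~Robol, \emph{Rational Krylov for Stieltjes matrix functions: convergence and pole selection}, arXiv:1908.02032.
\bibitem{Moussa} J.~E.~Moussa, \emph{Minimax rational approximation of the Fermi--Dirac distribution}, arXiv:1605.03085.
\bibitem{Nem} A.~S.~Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity 8 (1992).
\bibitem{Newman} D.~J.~Newman, \emph{Rational approximation to $e^{-x}$}, J. Approx. Theory 10 (1974).
\bibitem{SV} S.~Sachdeva and N.~K.~Vishnoi, \emph{Faster algorithms via approximation theory}, Found. Trends Theor. Comput. Sci. 9 (2014).
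\bibitem{SS} H.~Stahl and T.~Schmelzer, \emph{An extension of the `1/9'-problem}, J. Comput. Appl. Math. 233 (2009).
\bibitem{Walsh} J.~L.~Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, Amer. Math. Soc. Colloq. Publ. 20, 1935.
\end{thebibliography}

\end{document}
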